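# Nested Monotony with an Unknown Order: Oracle Complexity of Variational Inequalities over a Product of Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Chaplais showed that a Lipschitz, strongly nested monotone variational inequality over a product of two spaces can be solved by a decomposition algorithm. That algorithm must be told which variables are fast and which are slow. In this paper, we measure the cost of lacking this information. We consider $n$ component spaces that can be grouped into $N$ ordered levels so that strong nested monotony holds with modulus 1 and Lipschitz constant $\kappa$. If the levels are known, the number of operator evaluations needed does not depend on $n$. If they are unknown, every randomized algorithm needs $2^{(1-\kappa^{-1/20})n}$ evaluations in the worst case to halve the distance to the solution, provided that $\kappa$ exceeds an absolute constant and $n\ge\kappa$. This holds already for $N=2$ and smooth unconstrained problems in $\mathbf R^n$. Conversely, for fixed $N$, $\kappa$, and accuracy, $2^{n+o(n)}$ evaluations suffice, although there are $N^n$ groupings. For $N=2$, a randomized algorithm lowers the base 2 by an inverse power of $\kappa$. An exponential lower bound with a smaller base holds on a cube.

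**Key Words.** Nested monotony, variational inequalities, oracle complexity, lower bounds, decomposition algorithms, time scales.

## 1. Introduction

Cohen and Chaplais (Ref. 1) introduced strong nested monotony as a substitute for strong monotony in the analysis of the auxiliary problem principle (Ref. 2). The variables are arranged in levels, and the operator of each level has to be strongly monotone only after the downstream levels have been solved. For two levels, they proved convergence when the upstream steplength is small enough compared with the downstream one. Essentially the same hypothesis underlies recent results on stochastic approximation with any number of levels [Shen and Chen (Ref. 3), Zeng and Doan (Ref. 4)].

In all these works, the levels and their order are supplied to the algorithm. Yet Ref. 1 stresses that the property is hard to check and that it depends on the decomposition and on the order, and its conclusion asks for a better understanding of these factors. One may hope for an algorithm that discovers the time scales by itself, and that is efficient whenever some suitable order exists.

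We show that no such algorithm exists if the operator is accessed through evaluations. With $n$ scalar variables, two levels, and a large but fixed condition number, trying all $2^n$ splittings is nearly optimal (Section 3). On the other hand, further levels do not raise the base above 2, and for two levels the small loss in the exponent of our lower bound is unavoidable (Section 4). Section 5 treats bounded feasible sets and symmetric operators.

Exponential oracle lower bounds are known for general fixed-point problems [Hirsch, Papadimitriou, and Vavasis (Ref. 5), Rubinstein (Ref. 6)] and for nonconvex-nonconcave min-max problems (Ref. 7). Under the Minty condition, Ref. 8 gives a $2^n$ lower bound for locating a Minty solution, while an ordinary approximate solution can be found in polynomial time. These results do not cover the present class. Each of our problems has a unique solution, obeys a global error bound, and is solved at a dimension-free linear rate once $n$ bits are disclosed. We know of no earlier lower bound for an unknown order, and of no earlier upper bound better than enumeration.

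Several tools are borrowed. The matrix of Section 3 is a quantitative real version of a maximum distance separable code (Ref. 9). Replacing orders by subsets goes back to Held and Karp (Ref. 10), and the random walk of Section 4.3 is that of Schöning (Ref. 11). The map of Lemma 5.1 adapts the path constructions of Refs. 5 and 6.

## 2. Basic Results on Nested Monotony

**2.1. Problems and Algorithms.** Let $U=\prod_{i=1}^nU_i$ be a product of Hilbert spaces, and let $U^f=\prod U_i^f$ be a product of closed convex sets. Let $\varphi=\sum\varphi_i(u_i)$ be proper, convex, and l.s.c., where $\varphi_i$ includes the indicator function of $U_i^f$. Given $\Psi:U^f\to U$, we look for $u^*$ such that

$$0\in\Psi(u^*)+\partial\varphi(u^*).\tag{1}$$

The problem is *unconstrained* if $U^f=U$ and $\varphi=0$. For a set $S$ of indices, $u_S$ and $u_{-S}$ denote the components in $S$ and outside $S$.

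A *hierarchy* is an ordered partition $(I_1,\dots,I_N)$ of $\{1,\dots,n\}$, empty levels being allowed. We write $I_{<j}$, $I_{>j}$, etc., for the corresponding unions. The following is Definition 4.1 of Ref. 1, with the modulus normalized to 1.

**Definition 2.1.** Let $\Psi$ be Lipschitz, and let $P_N$ be the identity. For $j=N,\dots,1$, set

$$\Omega_j(u)=\Psi_{I_j}(P_ju),$$

which depends on $u_{I_{\le j}}$ only. We require $\Omega_j$ to be strongly monotone in $u_{I_j}$ with modulus 1, for every feasible $u_{I_{<j}}$. Let $u_j^\#(u_{I_{<j}})$ be the solution in $u_{I_j}$ of $0\in\Omega_j+\partial\varphi_{I_j}$, and set

$$P_{j-1}u=P_j\big(u_{I_{<j}},u_j^\#(u_{I_{<j}})\big).$$

If all these requirements are met, the problem is *strongly nested monotone* for the hierarchy.

The induction in Lemma 2.1 below shows that each $\Omega_j$ is Lipschitz, so that $u_j^\#$ is well defined. The constant map $P_0$ gives a solution $u^*$ of (1).

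For $\kappa\ge1$, let $\mathcal P(n,N,\kappa)$ be the class of problems for which $\Psi$ is $\kappa$-Lipschitz and which are strongly nested monotone for *some* hierarchy with $N$ levels. An algorithm knows $N$, $\kappa$, $U^f$, $\varphi$, and a starting point $u^0\in U^f$. It learns about $\Psi$ only by evaluating it at points of $U^f$, and all other computations are free. An *$\epsilon$-solution*, $0<\epsilon\le1/2$, is a point $u$ such that

$$\|u-u^*\|\le\epsilon\|u^0-u^*\|.$$

**2.2. Two Estimates.** A *state* is a pair $(u,s)$ with $s\in\partial\varphi(u)$, and its *residual* is $g=\Psi(u)+s$. We set

$$\mu=(3\kappa)^{-2^N},\qquad\lambda=\mu/\kappa .$$

In the next two lemmas, the problem is in $\mathcal P(n,N,\kappa)$, with hierarchy $(I_1,\dots,I_N)$.

**Lemma 2.1.** Define $\Gamma_j$ by $3\kappa\Gamma_j=(3\kappa)^{2^{N-j}}$. Then $P_j$ is $\Gamma_j$-Lipschitz, and every state satisfies

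$$\|u-P_ju\|\le\Gamma_j\|g_{I_{>j}}\|.\tag{2}$$

In particular, $u^*$ is unique and

$$\|u-u^*\|\le\|g\|/\mu.\tag{3}$$

**Proof.** The claims are trivial for $j=N$. Assume them for $j$. Then $\Omega_j$ is $\kappa\Gamma_j$-Lipschitz, and by strong monotony so is $u_j^\#$. Hence $P_{j-1}$ has Lipschitz constant at most $\Gamma_j(1+\kappa\Gamma_j)\le3\kappa\Gamma_j^2=\Gamma_{j-1}$. The strong monotony of $\Omega_j+\partial\varphi_{I_j}$ also gives

$$\|u_{I_j}-u_j^\#\|\le\|\Omega_j(u)+s_{I_j}\|\le\|g_{I_j}\|+\kappa\Gamma_j\|g_{I_{>j}}\|.$$

Therefore,

$$\|u-P_{j-1}u\|\le\|u-P_ju\|+\Gamma_j\|u_{I_j}-u_j^\#\|\le3\kappa\Gamma_j^2\|g_{I_{\ge j}}\|.\qquad\square$$

The second estimate describes what remains of monotony when a set $T$ is treated as downstream of a set $J$, rightly or wrongly. The set $D$ collects the misplaced indices.

**Lemma 2.2.** Let $T$ and $J$ be disjoint, let $1\le j\le N$, and set

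$$D=(I_{>j}\setminus T)\cup\big(I_{<j}\cap(T\cup J)\big).$$

Consider two states with residuals $g,g'$ such that $\Delta=u'-u$ vanishes outside $T\cup J$. Then,

$$\langle\Psi_J(u')-\Psi_J(u),\Delta_J\rangle\ge\mu\|\Delta\|^2-e^2/\mu,\tag{4}$$

where $e=\|g_{T\cup D}\|+\|g'_{T\cup D}\|+\|\Delta_D\|$.

**Proof.** Set $a=\|\Delta_{I_j}\|$ and $G=\kappa\Gamma_j$, so that $1\le G^2\le1/(9\mu)$. For a set $A$, write $[A]=\langle\Psi_A(u')-\Psi_A(u),\Delta_A\rangle$. Let $p=P_ju$ and $p'=P_j(u_{I_{<j}},u'_{I_j})$. We have $I_{>j}\subset T\cup D$ and $\|\Delta_{I_{<j}}\|\le\|\Delta_D\|$. Lemma 2.1 thus yields

$$\|u-p\|+\|u'-p'\|\le\Gamma_je,\qquad\|p-p'\|\le\Gamma_ja.$$

From this and the strong monotony of $\Omega_j$,

$$\kappa\|\Delta\|\le G(a+e),\qquad[I_j]\ge a^2-Gea.\tag{5}$$

The monotony of the $\partial\varphi_i$ gives

$$[I_j\cap T]\le\langle(g'-g)_{I_j\cap T},\Delta_{I_j\cap T}\rangle\le ea.$$

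Since $J\setminus I_j\subset D$, we also have $|[J\setminus I_j]|\le G(a+e)e$. Consequently,

$$[J]=[I_j]-[I_j\cap T]+[J\setminus I_j]\ge a^2-3Gea-Ge^2\ge(a^2+e^2)/2-6G^2e^2.$$

By (5), $(a^2+e^2)/2\ge\|\Delta\|^2/(4G^2)$, and (4) follows. $\square$

## 3. A Lower Bound for Two Levels

**3.1. Statement.** In this section, $U_i=\mathbf R$, the problems are unconstrained, and $u^0=0$.

**Theorem 3.1.** Let $k,m$ be positive integers, $n\ge2km$, and $\kappa\ge2^{31}(k+1)^{18}$. Suppose that a randomized algorithm uses at most $q$ evaluations. Suppose also that it returns a $1/2$-solution, with probability at least $2/3$, for every unconstrained problem of $\mathcal P(n,2,\kappa)$ with $\Psi$ of class $C^\infty$. Then,

$$q\ge\frac16\left(\frac{4^k}{16\sqrt k}\right)^m.\tag{6}$$

**Corollary 3.1.** There is an absolute constant $\kappa_0$ such that every algorithm with this guarantee satisfies:

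(i) $q\ge2^{(1-\kappa^{-1/20})n}$, if $n\ge\kappa\ge\kappa_0$;

(ii) $q\ge2^n/(136\sqrt n)$, if $n\ge2$ and $\kappa\ge2^{31}n^{18}$.

**Proof.** For (i), take $k=\lfloor\kappa^{1/19}\rfloor$, which is admissible for large $\kappa$, and $m=\lfloor n/(2k)\rfloor$. Then (6) gives

$$\log_2q\ge n-2k-3-n(8+\log_2k)/(4k),$$

which implies the claim for large $\kappa$. For (ii), take $m=1$ and $k=\lfloor n/2\rfloor$. $\square$

To prove the theorem, we build one operator $F$ for which very many sets $S$ could serve as the downstream level, while the corresponding manifolds $\{F_S=0\}$ stay far apart. Definition 2.1 imposes monotony on the upstream operator only along the true manifold. We can therefore make $F$ nested monotone by altering it near a single manifold, which the algorithm then has to find.

**3.2. An Operator without Zeros.** For a matrix, a subscript $S$ selects rows.

**Lemma 3.1.** Let $\alpha=(k+1)^{-7/2}/16$. There exist a $2k\times k$ matrix $Q$, a vector $c\in\mathbf R^{2k}$, and a family $\mathcal G$ of $k$-element subsets of $\{1,\dots,2k\}$ such that:

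(i) $\|[Q\ c]\|\le1$ and $|\mathcal G|\ge4^k/(4\sqrt k)$;

(ii) for $S\in\mathcal G$ and $i\notin S$, all singular values of the square matrices $Q_S$ and $[Q\ c]_{S\cup\{i\}}$ are at least $\alpha$.

**Proof.** Draw a $2k\times(k+1)$ matrix with independent standard Gaussian entries. If a $p\times p$ submatrix has a singular value below $t$, one of its columns lies within $t\sqrt p$ of the span of the others. Each such distance is the absolute value of a standard Gaussian variable, so this event has probability at most $p^{3/2}t$.

Take $t=(k+1)^{-5/2}/8$. Call $S$ bad if one of the $k+1$ submatrices in (ii) has a singular value below $t$. This has probability at most $1/8$. By Markov's inequality, more than half of the sets are bad with probability at most $1/4$, and the Frobenius norm exceeds $2(k+1)$ with probability at most $1/2$.

Choose a matrix for which neither event occurs, divide it by $2(k+1)$, and let $\mathcal G$ consist of the sets that are not bad. Since $\binom{2k}k\ge4^k/(2\sqrt k)$, the lemma follows. $\square$

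Assume first that $n=2km$, and write $u=(u^1,\dots,u^m)$ with $u^l\in\mathbf R^{2k}$. Set

$$\theta=\alpha^2/12,\qquad\gamma=\alpha\theta/\sqrt{8k},\qquad\omega(u)=(1+\|u\|^2)^{1/2},$$

and define $F=(F^1,\dots,F^m)$ by

$$F^l(u)=QQ^Tu^l+\theta\,\omega(u)\,c/\sqrt m.\tag{7}$$

Then $\|F'\|\le2$ and $\|F\|\le2\omega$. We identify $S=(S^1,\dots,S^m)\in\mathcal G^m$ with a subset of $\{1,\dots,n\}$. The second term of (7) defines a $\theta$-Lipschitz map. By Lemma 3.1, $F_S$ is therefore strongly monotone in $u_S$ with modulus $\alpha^2-\theta\ge\alpha^2/2$. Let

$$C_S=\{u:\|F_S(u)\|<\gamma\omega(u)\}.$$

**Lemma 3.2.** Each point $u$ belongs to at most $4^m$ of the sets $C_S$, $S\in\mathcal G^m$.

**Proof.** The vector $F^l(u)$ is the image under $[Q\ c]$ of a vector whose last coordinate is $\theta\omega/\sqrt m$. If $A,B\in\mathcal G$ are distinct, choose $i\in B\setminus A$. Then,

$$\|F^l_A\|+\|F^l_B\|\ge\|F^l_{A\cup\{i\}}\|\ge\alpha\theta\omega/\sqrt m.$$

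Hence, for each $l$, at most one $A\in\mathcal G$ satisfies $\|F_A^l\|<\alpha\theta\omega/(2\sqrt m)$. Call it exceptional.

Let $u\in C_S$, and let $\nu$ be the number of indices $l$ for which $S^l$ is not exceptional. Then $\nu\alpha^2\theta^2/(4m)<\gamma^2$, that is, $\nu<m/(2k)$. There are at most $2^m$ choices for these indices, and at most $(2^{2k})^{m/(2k)}=2^m$ choices for the corresponding sets $S^l$. These choices determine $S$. $\square$

**3.3. Planting a Solution.** Fix a unit vector $w$ such that $Q^Tw^l=0$ for all $l$. Let $\chi_0:\mathbf R_+\to[0,1]$ be of class $C^\infty$, equal to 1 on $[0,1/8]$ and to 0 on $[7/8,\infty)$, with $|\chi_0'|\le2$. For $S\in\mathcal G^m$ and $\sigma=\pm1$, set $\chi=\chi_0(\|F_S\|/(\gamma\omega))$ and

$$\Psi_S=F_S,\qquad\Psi_{-S}=(1-\chi)F_{-S}+\chi\,(u-\sigma w)_{-S}.\tag{8}$$

This operator is $C^\infty$, and it coincides with $F$ near every point outside $C_S$.

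**Lemma 3.3.** The operator $2\Psi/\alpha^2$ is strongly nested monotone for the hierarchy with $I_2=S$. Its Lipschitz constant is at most $2^{31}(k+1)^{18}$, and its zero satisfies $\|u^*-\sigma w\|\le1/4$.

**Proof.** The downstream operator $F_S$ has modulus $\alpha^2/2$. Where it vanishes, $\chi=1$. The reduced upstream operator of $\Psi$ is thus $(u-\sigma w)_{-S}$, which has modulus 1. This proves the first claim.

On $C_S$, the function $\|F_S\|/(\gamma\omega)$ has slope at most $3/(\gamma\omega)$, so that $\|\chi'\|\le6/(\gamma\omega)$ everywhere. Moreover, $\|u-\sigma w-F(u)\|\le4\omega$. Differentiating (8) gives $\|\Psi'\|\le3+24/\gamma\le27/\gamma$. The second claim follows from

$$54/(\gamma\alpha^2)=1296\sqrt{2k}\,\alpha^{-5}\le2^{31}(k+1)^{18}.$$

Finally, $u^*_{-S}=\sigma w_{-S}$ and $\|F_S(\sigma w)\|\le\sqrt2\,\theta$. By strong monotony, $\|u^*-\sigma w\|\le2\sqrt2\,\theta/\alpha^2<1/4$. $\square$

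**Proof of Theorem 3.1.** Multiply $F$ and all the operators (8) by $2/\alpha^2$. If $n>2km$, append upstream components with operator $u_i$, and extend $w$ by zeros. The planted problems then belong to $\mathcal P(n,2,\kappa)$.

Draw $S$ and $\sigma$ uniformly and independently. Compare the run of the algorithm on $\Psi$ with its run on $F$, using the same random choices and allowing at most $q$ evaluations. The run on $F$ is independent of $(S,\sigma)$. By Lemma 3.2, it evaluates a point of $C_S$ with probability at most $q(4/|\mathcal G|)^m$. If it does not, the two runs coincide.

A $1/2$-solution $u$ satisfies

$$\|u-\sigma w\|\le\|u^*\|/2+1/4\le7/8,$$

so $\langle u,w\rangle$ has the sign $\sigma$. The run on $F$ produces this sign with probability at most $1/2$. Therefore,

$$2/3\le1/2+q\,(4/|\mathcal G|)^m,$$

and (6) follows from Lemma 3.1(i). $\square$

**Remark 3.1.** The proof is unchanged if each evaluation also returns all derivatives of $\Psi$. If the algorithm is given $r$ bits of advice depending only on $S$, a union bound over the $2^r$ possible runs on $F$ gives (6) with $q$ replaced by $2^rq$. Thus, for large $\kappa$, an efficient algorithm needs nearly one bit of advice per variable.

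## 4. Algorithms That Search for the Order

We return to arbitrary Hilbert components, constraints, and functionals $\varphi_i$.

**4.1. A Procedure That Detects Its Own Failure.** Set $\tau=\mu/\kappa^2$ and $\delta=\lambda^2/24$. A *step on $J$* replaces $u_J$ by the solution $u_J^+$ of the auxiliary problem

$$\min_v\ \|v-u_J\|^2/2+\tau\langle\Psi_J(u),v\rangle+\tau\varphi_J(v).$$

With $h=(u_J-u_J^+)/\tau$, it replaces $s_J$ by $h-\Psi_J(u)$, and it leaves the other components of $u$ and $s$ unchanged. The result is a state, whose residual costs one evaluation. The monotony of $\partial\varphi_J$ gives $\langle g_J-h,h\rangle\ge0$, so that

$$\|h\|\le\|g_J\|.\tag{9}$$

Consider any chain $\emptyset=T_0\subset T_1\subset\dots\subset T_m=\{1,\dots,n\}$. Its *arcs* are the pairs $(T_{l-1},T_l)$. An arc $(T,T')$ is *correct* if $I_{>j}\subset T\subset T'\subset I_{\ge j}$ for some $j$.

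For two states, with the notation of Lemma 2.2, we shall use the test

$$\langle\Psi_J(u')-\Psi_J(u),\Delta_J\rangle\ge\mu\|\Delta\|^2-\big(\|g_T\|+\|g'_T\|+\delta\rho\big)^2/\mu.\tag{10}$$

**Algorithm 4.1.** Procedure $R_l$. Let $T=T_{l-1}$ and $J=T_l\setminus T$, and let $\rho$ be the value of $\|g_{T_l}\|$ on entry.

(i) While $\|g_T\|>\delta\rho$, call $R_{l-1}$. Apply (10) to the states at the beginning and at the end of this stage.

(ii) If $\|g_J\|\le\rho/4$, return.

(iii) Perform a step on $J$. Then, while $\|g_T\|>\delta\rho$, call $R_{l-1}$. Apply (10) to the states at the beginning and at the end of this stage. Go back to (ii).

If a test fails, all pending calls are abandoned, and the arc $(T,T_l)$ is *rejected*. For $l=1$, the inner loops are void.

**Lemma 4.1.** There is a constant $C$, bounded by a fixed power of $1/\lambda$, such that the following holds for every problem in $\mathcal P(n,N,\kappa)$ and every chain.

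(i) $R_l$ returns or rejects an arc within $C^l$ evaluations.

(ii) If it returns, it has changed $u$ and $s$ only on $T_l$, and it has at least halved $\|g_{T_l}\|$.

(iii) A correct arc is never rejected.

**Proof.** Claim (ii) follows from the stopping rule. For a correct arc, Lemma 2.2 applies with $D=\emptyset$, which proves (iii).

We turn to (i). In Stage (i), $\Delta_J=0$. If the test is passed, then $\|\Delta\|\le2\rho/\mu$, and hence, at the end of this stage,

$$\|g_J\|\le3\rho/\lambda.\tag{11}$$

In Stage (iii), $\Delta_J=-\tau h$ and $g'_J=h+\Psi_J(u')-\Psi_J(u)$. Both $\|g_T\|$ and $\|g_T'\|$ are at most $\delta\rho$. If the test is passed, then

$$\begin{aligned}\|g'_J\|^2&\le\|h\|^2-(2\mu/\tau-\kappa^2)\|\Delta\|^2+18\delta^2\rho^2/(\mu\tau)\\&\le(1-\lambda^2)\|h\|^2+\lambda^2\rho^2/32\\&\le(1-\lambda^2/2)\|g_J\|^2.\end{aligned}$$

Here we have used $\|\Delta\|\ge\tau\|h\|$ and $\kappa\tau=\lambda$, and then (9) and $\|g_J\|>\rho/4$. Thus (11) holds at each visit to Stage (ii), and Stage (iii) is started at most

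$$K=\lceil4\lambda^{-2}\log(12/\lambda)\rceil$$

times. Just after a step, $\|g_T\|\le\delta\rho+\kappa\tau\|h\|\le4\rho$. By (ii), each inner loop therefore makes at most $M=\lceil\log_2(4/\delta)\rceil$ calls. Induction on $l$ gives (i), with $C=(K+1)(M+1)$. $\square$

To obtain a first state from $u^0$, perform a step on all components with steplength $1/\kappa$. This costs two evaluations and requires no initial $s$. The proximal map is nonexpansive, so the step moves $u^0$ by at most $3\|u^0-u^*\|$, and the new residual has norm at most $6\kappa\|u^0-u^*\|$. By (3), an $\epsilon$-solution is then reached after

$$H=\lceil\log_2(6/(\lambda\epsilon))\rceil$$

completed calls of $R_m$. Whenever a call of $R_m$ is abandoned, we restore the state that it started from.

**Remark 4.1.** If the hierarchy is known, the chain $T_l=I_{>N-l}$ has only correct arcs. Then $2+C^NH$ evaluations suffice, whatever $n$ is.

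**4.2. Any Number of Levels.** A rejection condemns a single arc, and hence every chain through it. Moreover, a level may be cut into small pieces, as in Proposition 4.3 of Ref. 1. These two facts avoid the enumeration of $N^n$ hierarchies.

**Theorem 4.1.** For $n\ge2$, a deterministic algorithm finds an $\epsilon$-solution of every problem in $\mathcal P(n,N,\kappa)$ with at most

$$\exp\big(A\sqrt{n\log n}\big)\,\big[2^n+\log(1/\epsilon)\big]$$

evaluations, where $A$ depends only on $N$ and $\kappa$.

**Proof.** Let $r=\lceil\sqrt{n/\log n}\,\rceil$. Consider the directed graph whose vertices are the subsets of $\{1,\dots,n\}$ and whose arcs are the pairs $T\subset T'$ with $1\le|T'\setminus T|\le r$. It has at most $2^nn^r$ arcs. Cutting $I_N,\dots,I_1$ into pieces of size at most $r$ gives a path of at most $N+n/r$ correct arcs from $\emptyset$ to the full set.

The algorithm repeatedly chooses a shortest path between these two vertices and calls $R_m$ for the corresponding chain. If an arc is rejected, it is deleted from the graph. Correct arcs are never deleted, so a path with $m\le N+n/r$ always exists.

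Each call either deletes an arc or halves the residual. The number of evaluations is thus at most

$$2+C^{N+n/r}(2^nn^r+H).$$

Since both $n/r$ and $r\log n$ are $O(\sqrt{n\log n})$, the result follows. $\square$

**4.3. Two Levels.** A failed test also indicates which components are misplaced. As a result, the loss $\kappa^{-1/20}$ in Corollary 3.1 can be reduced at best to another inverse power of $\kappa$.

**Theorem 4.2.** There is an absolute constant $b$ with the following property. Let $\beta=(3\kappa)^{-b}$. A randomized algorithm finds, almost surely, an $\epsilon$-solution of every problem in $\mathcal P(n,2,\kappa)$, with an expected number of evaluations at most

$$\beta^{-1}\big[n(2-\beta)^n+\log(1/\epsilon)\big].$$

**Proof.** The algorithm keeps a guess $S$ of $I_2$ and repeatedly calls $R_2$ for the chain $\emptyset\subset S\subset\{1,\dots,n\}$. When (10) fails in $R_l$, it draws $i\in T_l$ with probability proportional to

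$$\pi_i=\|g_i\|^2+\|g_i'\|^2+\|\Delta_i\|^2,$$

and it reverses the membership of $i$ in $S$. We claim that this corrects an error with probability at least $\beta$.

Apply Lemma 2.2 with $j=3-l$. For $l=1$, $D=I_1\cap S$, and for $l=2$, $D=I_2\setminus S$. In both cases, $D\subset T_l$, and $D$ consists of wrongly classified indices. Since (4) holds and (10) fails,

$$\|g_D\|+\|g'_D\|+\|\Delta_D\|>\delta\rho,\qquad\text{so that}\qquad\sum_{i\in D}\pi_i>\delta^2\rho^2/3.$$

We now bound the total weight. By (9) and (11), a step moves $u$ by at most $3\rho$, where $\rho$ is the entry residual of the procedure that performs it. A call of $R_1$ with entry residual $\rho_1$ thus moves $u$ by at most $3K\rho_1$. In an inner loop of $R_2$, the values of $\rho_1$ start at no more than $4\rho$ and are halved each time. Hence, in the failed test, $\|\Delta\|\le27K\rho$. Furthermore,

$$\|g_{T_l}\|\le4\rho/\lambda,\qquad\|g'_T\|\le\delta\rho,\qquad\|g'_J\|\le\|g_J\|+\kappa\|\Delta\|.$$

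The total weight is therefore at most $\rho^2$ times a fixed power of $3\kappa$. This proves the claim for $b$ large enough.

The algorithm works in phases. A phase starts with a uniformly random $S$ and ends after $n+1$ rejections. Suppose that it starts with $d$ errors. With probability at least $\beta^d$, each of its first $d$ reversals that takes place corrects an error. In that case the phase is the last one, since no rejection occurs once $S=I_2$. Averaging over $S$, each phase is the last with conditional probability at least $((1+\beta)/2)^n$.

The expected number of evaluations is thus at most

$$2+C^2\big[(n+1)(2/(1+\beta))^n+H\big].$$

We conclude by noting that $2/(1+\beta)\le2-\beta$ and by taking $b$ large enough. $\square$

## 5. Bounded Feasible Sets and Symmetric Operators

**5.1. A Lower Bound on a Cube.** The operator (7) has no zero. On a compact convex set, however, every continuous operator admits a solution of (1), and this solution lies on all the candidate manifolds at once. It must therefore be hidden too.

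**Theorem 5.1.** There are absolute constants $\kappa_1,n_1,a>0$ such that the following holds for $n\ge n_1$. Consider the problems of $\mathcal P(n,2,\kappa_1)$ with $U^f=[-2,2]^n$, $\varphi=0$ on $U^f$, and $u^0=0$. A randomized algorithm that returns a $1/2$-solution of each of them with probability at least $2/3$ needs at least $e^{an}$ evaluations in the worst case.

We may take $n=2m$, appending one trivial component if $n$ is odd. On $\mathbf R^m$, we use $(y|z)=m^{-1}\sum y_iz_i$ and $|z|=(z|z)^{1/2}$. This rescaling affects neither Lipschitz constants nor moduli of monotony. Let $\eta=1/100$. A sequence $c_0,\dots,c_L$ in $\{-1,1\}^m$ is *spread* if $|(c_i|c_j)|\le\eta$ for $i\ne j$.

**Lemma 5.1.** To each spread sequence with $L\ge2$, one can associate an 808-Lipschitz map $f:\mathbf R^m\to[-1,1]^m$ with the following property. If $0\le p\le L-2$ and $(z|c_i)\le1/4$ for all $i>p$, then $|z-f(z)|\ge\eta$, and $f(z)$ is unchanged when the sequence is truncated after $c_{p+2}$.

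**Proof.** Let $\xi$ be the piecewise linear curve with $\xi(i)=c_i$, extended by constants outside $[0,L]$. It is 2-Lipschitz. Let $r(z)$ be the distance from $z$ to this curve, divided by $\eta$. If $z$ is within $4\eta$ of the segment $[c_j,c_{j+1}]$, then

$$(z|c_j+c_{j+1})\ge1-9\eta,\qquad(z|c_i)\le5\eta\quad\text{for }i\ne j,j+1.\tag{12}$$

Set $a_i=\max\{0,(z|c_i)-1/4\}$ and $t(z)=\sum ia_i/\sum a_i$. By (12), only $a_j$ and $a_{j+1}$ can be nonzero, and their sum is at least $1/4$. Hence $t(z)\in[j,j+1]$, and $t$ is locally 4-Lipschitz on $\{r<4\}$. Define

$$f(z)=\begin{cases}\xi(t+2),&r\le1,\\ \xi(t+6-4r),&1\le r\le2,\\ (3-r)\,\xi(t-2)+(r-2)\,c_0,&2\le r\le3,\\ c_0,&r\ge3.\end{cases}$$

This map is continuous, and its Lipschitz constant is at most $2(4+4/\eta)=808$.

Let $z$ satisfy the hypothesis. By (12), every segment within $3\eta$ of $z$ has $j\le p$. Also, $t(z)\le p$ if $r\le3$. This proves the assertion on truncation.

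If $r\ge1$ and $f(z)$ lies on the curve, then $|z-f(z)|\ge\eta$. This covers all cases except $r\le1$, and $2\le r\le3$ with $j\ge1$. In these two cases, $f(z)$ is a convex combination of points $c_i$ with $i\ne j,j+1$. Then (12) gives

$$2|z-f(z)|\ge(z-f(z)\,|\,c_j+c_{j+1})\ge1-11\eta.\qquad\square$$

**Proof of Theorem 5.1.** Given a spread sequence, set $G(z)=z-f(z)$ and $\theta=10^{-3}$. For $u=(x,y)\in[-2,2]^{2m}$ and $z=(x+y)/2$, let

$$F(u)=\big(x-y+\theta G(z),\ y-x+\theta G(z)\big).$$

Let $S$ contain exactly one variable of each pair $(x_i,y_i)$. Write $v=u_S$ and $v'=u_{-S}$, both indexed by $i$. Then,

$$F_S=v-v'+\theta G((v+v')/2)$$

is strongly monotone in $v$ with modulus $1/2$. If $v_i=2$, its $i$th component is at least $2-v_i'+\theta v_i'/2>0$. Likewise, this component is negative if $v_i=-2$. The downstream solution is therefore interior, and it satisfies $F_S=0$.

Define $\Psi$ by (8), now with $w=(1,\dots,1)$ and

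$$\chi=\max\{0,\,1-2|F_S|/(\theta\eta)\}.$$

All factors in (8) are bounded and Lipschitz on the cube, with absolute constants in the rescaled norm. The reduced upstream operator is $(u-\sigma w)_{-S}$. Hence $2\Psi$ defines a problem of $\mathcal P(n,2,\kappa_1)$ for an absolute $\kappa_1$. Every coordinate of its solution is within $3\theta$ of $\sigma$. As before, $\langle u,w\rangle$ has the sign $\sigma$ for every $1/2$-solution $u$.

Consider an algorithm making at most $q$ evaluations. Draw $c_0,\dots,c_{2q}$, $S$, and $\sigma$ uniformly and independently. In a simulated run, answer the $l$th evaluation with the operator $2F$ built from $c_0,\dots,c_{2l}$, or with 0 if that sequence is not spread. This run is independent of $(S,\sigma)$. The midpoint $z^l$ of its $l$th evaluation is independent of the $c_i$ with $i>2l-2$. We apply Hoeffding's inequality three times.

(a) The full sequence fails to be spread with probability at most $(2q+1)^2e^{-\eta^2m/2}$.

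(b) The probability that $(z^l|c_i)>1/4$ for some $l$ and some $i>2l-2$ is at most $2q^2e^{-m/128}$.

(c) Outside these two events, Lemma 5.1 shows that all the answers are those of the operator $2F$ built from the full sequence, and that $|G(z^l)|\ge\eta$. Condition on the sequence and on the run. The two components of $F$ in pair $i$ add up to $2\theta G_i$, so one of them has absolute value at least $\theta|G_i|$. At each evaluation, therefore,

$$|F_S|^2\ge\theta^2m^{-1}\sum_i\zeta_iG_i^2,$$

where the $\zeta_i$ are independent fair bits and $G_i^2\le9$. It follows that $|F_S|<\theta\eta/2$ at some evaluation with probability at most $qe^{-\eta^4m/648}$.

Outside the three events, $\chi=0$ at every evaluation, and the simulated run is the true run on $2\Psi$. The simulated run finds the sign $\sigma$ with probability at most $1/2$. The true run succeeds with probability at least $2/3$ whenever the sequence is spread. Hence $1/6\le O(q^2)\,e^{-\eta^4m/648}$, which proves the theorem. $\square$

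**5.2. Symmetric Operators.** The operators of Theorem 3.1 have to be nonlinear, since $n+1$ evaluations determine an affine operator on $\mathbf R^n$. They also have to be nonsymmetric. This is less obvious, because a symmetric nested monotone operator need not be monotone (Example 4.3 of Ref. 1). It follows from Polyak's argument (Ref. 12).

**Proposition 5.1.** Consider an unconstrained problem of $\mathcal P(n,N,\kappa)$ for which $\Psi$ is the derivative of a functional $\Phi$. The iterates $u^{k+1}=u^k-\Psi(u^k)/\kappa$ satisfy

$$\|u^k-u^*\|^2\le\lambda^{-2}(1-\lambda^2)^k\|u^0-u^*\|^2.$$

**Proof.** The map $P_j$ is Lipschitz, and $\Psi_{I_{>j}}$ vanishes on its range. Hence the derivative of $\Phi\circ P_j$ with respect to $u_{I_j}$ is $\Omega_j$. This functional is thus convex in $u_{I_j}$ and minimal at $u_j^\#$, so that $\Phi(P_{j-1}u)\le\Phi(P_ju)$. Consequently, $E=\Phi-\Phi(u^*)$ is nonnegative.

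By (3), $E(u)\le\kappa\|u-u^*\|^2/2\le\kappa\|\Psi(u)\|^2/(2\mu^2)$. Each iteration decreases $E$ by at least $\|\Psi(u^k)\|^2/(2\kappa)\ge\lambda^2E(u^k)$. Therefore,

$$\mu^2\|u^k-u^*\|^2\le\|\Psi(u^k)\|^2\le2\kappa E(u^k)\le\kappa^2(1-\lambda^2)^k\|u^0-u^*\|^2.\qquad\square$$

## 6. Final Comments and Conclusions

The convergence theorem of Ref. 1 uses both the existence of a hierarchy and the knowledge of it. We have shown that, for nonlinear nonsymmetric operators, existence alone does not make the problem tractable by evaluations. For every fixed $N\ge2$ and large fixed $\kappa$, the worst-case cost of halving the error lies between $2^{(1-\kappa^{-1/20})n}$ and $2^{n+o(n)}$ as $n$ grows. The lower bound covers every rule for adapting the steplengths or the auxiliary functions from observed values of $\Psi$. In Theorems 4.1 and 4.2, the exponential term is paid only once, and does not multiply $\log(1/\epsilon)$.

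Several questions remain. For $N=2$, the optimal base falls short of 2 by an amount lying between two inverse powers of $\kappa$, and we have made no attempt to match these powers. For $N\ge3$ and fixed $\kappa$, we do not know whether the base is strictly below 2. On the cube, our lower bound is exponential, but it does not identify the base. Finally, we have assumed that each equation is attached to a known variable. Example 4.2 of Ref. 1 shows that this pairing also affects nested monotony, and the additional cost of not knowing it is open.
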